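# Representation, Riemann Integrability, and the Simultaneous Convergence of Empirical Means

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under a fixed probability, the strong law of large numbers gives each function its own exceptional set of sample sequences. We ask when the members of a family can be altered on null sets so that one exceptional set serves for all of them. This is shown to be possible if and only if, for each $\epsilon$, the family is covered up to null sets by countably many $\epsilon$-brackets. For bounded functions and a nonatomic probability, an equivalent condition is that a single change of variables makes every member almost everywhere equal to a Riemann integrable function. No regularity is assumed of the probability space or of the family. In particular, every family whose empirical means converge uniformly has this structure. We deduce that simultaneous convergence is preserved by Boolean operations. We also show that the same condition determines which concept classes a universal algorithm can learn, for all targets at once, from one sample sequence. Finally, the characterization is extended to arbitrary integrable functions.**

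***Index Terms*—Bracketing, fixed distribution, law of large numbers, representation.**

## I. Introduction

When the probability generating the data is fixed, two concepts that differ by a null set are equally good hypotheses, and it is natural to keep one representative of each equivalence class. Vidyasagar and Kulkarni [15] pointed out that the choice is not harmless. They gave a family whose empirical probabilities converge uniformly with one choice of representatives and fail to do so with another. They also studied probably uniformly approximately correct (PUAC) learning, in which a single multisample must be good for every target.

These two themes suggest a question. *If the representatives are ours to choose, for which families can we arrange that, with probability one, the empirical means of all members converge to their true values?* We keep the demand that one sample serve every member, and we drop the demand for a common rate. Every countable family passes this test, so the question cannot be reduced to countable subfamilies.

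One positive case is classical. Almost every uniformly drawn sequence in $[0,1]$ is equidistributed, and so integrates all Riemann integrable functions at once [16]. Our main result is that, up to null sets and a change of variables, *there is no other case*.

The result is also a converse to the bracketing method. Finitely many small brackets suffice for uniform convergence. Adams and Nobel [1] and van Handel [13] proved that such brackets exist under distribution-free hypotheses, but under a single fixed probability they need not exist. We show that bracketing becomes necessary and sufficient for a fixed probability once "finitely many" is replaced by "countably many," "uniform" by "simultaneous," and null sets are ignored.

Section II states the problem and reviews earlier work. Section III proves the characterization. Section IV treats families whose representatives are prescribed, and Section V treats learning. Section VI removes the boundedness assumption, and Section VII concludes.

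## II. Problem Statement and Summary of Known Results

### A. Simultaneous Convergence and Representations

Let $(X,\mathcal S,P)$ be an arbitrary probability space. Until Section VI, $\mathcal F$ is a family of measurable functions from $X$ into $[0,1]$. Sets are identified with their indicator functions. For $\mathbf x=(x_1,x_2,\dots)\in X^\infty$, put

$$\hat E_m(f;\mathbf x):=\frac1m\sum_{i=1}^m f(x_i),\qquad \hat d_m(f,g;\mathbf x):=\hat E_m(|f-g|;\mathbf x),$$

and let $d_P(f,g):=E_P|f-g|$. For a set $B$, write $\hat P_m(B;\mathbf x):=\hat E_m(I_B;\mathbf x)$. A set $\Omega\in\mathcal S^\infty$ is *full* if $P^\infty(\Omega)=1$.

*Definition 1:* The family $\mathcal F$ has the property of *simultaneous convergence of empirical means* (SCEM) if there is a full set $\Omega$ such that

$$\hat E_m(f;\mathbf x)\to E_P(f)\qquad\forall f\in\mathcal F,\ \forall\mathbf x\in\Omega .$$

Uniform convergence of empirical means (UCEM) means that $\sup_f|\hat E_m(f;\mathbf x)-E_P(f)|\to0$ in outer probability. It implies SCEM. To see this, choose $m_0$ so that the multisamples of length $m_0$ with deviation above $\epsilon$ lie in a measurable set of probability below $\epsilon$. Cut $\mathbf x$ into blocks of length $m_0$ and apply the strong law to that set. The limit superior of the uniform deviation is then almost surely at most $2\epsilon$.

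*Definition 2:* Two measurable functions are *equivalent* if they agree almost everywhere (a.e.). A *representation* of $\mathcal F$ consists of one function from each equivalence class that meets $\mathcal F$. The chosen functions need not belong to $\mathcal F$.

### B. Brackets and Grids

*Definition 3:* An *$\epsilon$-bracket* is a pair of integrable functions $l,u$ with $E_P(u-l)\le\epsilon$. It *contains* $f$ if $l\le f\le u$ a.e. A family is *countably bracketed* if, for each $\epsilon>0$, it is covered by countably many $\epsilon$-brackets.

*Definition 4:* A *grid* $\Pi$ is a sequence $\Pi_0=\{X\},\Pi_1,\Pi_2,\dots$ of finite measurable partitions, each refining the previous one, whose cells all have positive probability. It *resolves* a set that is equivalent to a union of cells of some $\Pi_r$.

For an essentially bounded $f$, let $\underline f_r$ and $\overline f_r$ equal, on each cell of $\Pi_r$, the essential infimum and the essential supremum of $f$ on that cell. Define

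$$\underline E(f):=\lim_r E_P(\underline f_r),\qquad \overline E(f):=\lim_r E_P(\overline f_r),\qquad \gamma_r(f):=E_P(\overline f_r-\underline f_r).$$

We call $f$ *$\Pi$-integrable* if $\gamma_r(f)\to0$. This is Darboux's criterion with null sets ignored. The function $f_*:=\lim_r\underline f_r$ depends only on the equivalence class of $f$, is an indicator if $f$ is, and satisfies

$$\underline f_r\le f_*\le\overline f_r\quad\text{everywhere, for every } r. \tag{1}$$

If $f$ is $\Pi$-integrable, then $f_*=f$ a.e. The following facts follow directly from the definitions.

- **(G1)** Any countably many sets are resolved by some grid: at step $r$, split a cell by the $r$th set whenever both parts have positive probability. A bounded function $g$ is $\Pi$-integrable if $\Pi$ resolves $\{g>q\}$ for every rational $q$.
- **(G2)** The $\Pi$-integrable functions form a vector space. A function is $\Pi$-integrable if, for each $\epsilon$, it lies in an $\epsilon$-bracket with $\Pi$-integrable endpoints.
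- **(G3)** If a probability $Q\ll P$ agrees with $P$ on the cells of $\Pi_r$, then $|E_Q(g)-E_P(g)|\le\gamma_r(g)$.

### C. Known Results

Sufficient conditions for SCEM go back to Weyl [16] and Varadarajan [14], and the bracketing argument is due to Blum [3] and DeHardt [6]. Mercourakis [8] used a related countable approximation property to obtain equidistributed sequences in nonmetrizable compact spaces. The sufficiency half of our characterization is this classical argument. The contribution here is necessity.

De Bruijn and Post [5] proved that a function whose averages converge along *every* equidistributed sequence is Riemann integrable. This does not settle our question, since we may discard an arbitrary null set of sequences, chosen with the family in view.

Adams and Nobel [1] proved that separable VC classes have finite bracketing numbers. Van Handel [13] proved that a separable, uniformly bounded family on a standard space has the UCEM property under every probability if and only if it has finite bracketing numbers under every probability. We borrow from these papers the use of essential oscillations on partitions, and from [13, Sec. 4.2] the device of moving mass within cells.

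For a fixed probability, Talagrand characterized UCEM by shattering [11] and used liftings to select representatives [12]. The nearest precedent we know for our conclusion is his work [10] on the translates of a single function on a compact group. There, under a set-theoretic hypothesis, Riemann measurability is shown to be equivalent to a measurability property of the family of translates.

## III. A Necessary and Sufficient Condition

### A. What a Null Set of Sequences Can Detect

The key fact is that a null set in $X^\infty$ can, in effect, monitor only countably many subsets of $X$. We begin with a form of the observation, familiar from the theory of graphons [7], that a measurable kernel induces a separable topology in which its integrals are continuous.

*Lemma 1:* Let $(Z,\mu)$ be a probability space, and let $G:Z\times X\to[0,1]$ be jointly measurable. There are countably many measurable subsets of $X$ such that, for every grid $\Pi$ resolving them and every bounded measurable $w$ on $Z$, the function

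$$g_w(x):=\int G(z,x)\,w(z)\,\mu(dz)$$

is $\Pi$-integrable.

*Proof:* Choose finite linear combinations $G_k$ of indicators of measurable rectangles, with $G_k$ within $1/k$ of $G$ in $L^1(\mu\times P)$. Put $e_k(x):=\int|G-G_k|(z,x)\,\mu(dz)$, so that $e_k$ is bounded and $E_P(e_k)\le1/k$. Take the $X$-sides of all the rectangles, together with the sets $\{e_k>q\}$ for rational $q$.

If $\Pi$ resolves these sets, then $e_k$ and $g_{w,k}(x):=\int G_k(z,x)w(z)\,\mu(dz)$ are $\Pi$-integrable. Since $|g_w-g_{w,k}|\le\|w\|_\infty e_k$, the claim follows from (G2). ■

Call $K\subseteq X^\infty$ *closed* if it is the intersection of a decreasing sequence of measurable sets $K_n$, where $K_n$ depends only on the first $n$ coordinates. No topology on $X$ is involved. If every finite prefix of $\mathbf x$ is a prefix of a member of $K$, then $\mathbf x\in K$. Every full set contains closed sets of probability arbitrarily near one, because its complement can be covered by countably many cylinder sets of arbitrarily small total probability.

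A sequence of probabilities $\{Q_r\}_{r\ge1}$ is *adapted* to $\Pi$ if each $Q_r$ has a bounded density with respect to $P$ and agrees with $P$ on the cells of $\Pi_r$. The bound on the density may depend on $r$. Given indices $r_1<r_2<\cdots$, write

$$\lambda_n:=Q_{r_1}\times\cdots\times Q_{r_n}\times P\times P\times\cdots,\qquad \lambda:=\prod_{n\ge1}Q_{r_n}, \tag{2}$$

with $\lambda_0:=P^\infty$.

*Theorem 1:* For every full set $\Omega$, there is a countable collection $\mathcal D\subseteq\mathcal S$ with the following property. If a grid $\Pi$ resolves every member of $\mathcal D$ and $\{Q_r\}$ is adapted to $\Pi$, then the indices in (2) can be chosen so that $\lambda(\Omega)\ge1/2$.

*Proof:* Fix a closed $K\subseteq\Omega$ with $P^\infty(K)>1/2$. For each $n$, regard $I_K$ as a function of $(z,x_n)$, where $z$ lists all the other coordinates and $\mu$ is the product of copies of $P$. Let $\mathcal D$ consist of all the sets supplied by Lemma 1 as $n$ varies.

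We choose the indices inductively so that $\lambda_n(K)>1/2$. Suppose $r_1,\dots,r_{n-1}$ have been chosen. Let $w(z)$ be the product of the densities of $Q_{r_1},\dots,Q_{r_{n-1}}$, evaluated at the first $n-1$ coordinates. Then $\lambda_{n-1}(K)=E_P(g_w)$, and the choice $r_n=r$ gives $\lambda_n(K)=E_{Q_r}(g_w)$. By Lemma 1 and (G3),

$$\lambda_n(K)\to\lambda_{n-1}(K)\qquad\text{as } r_n\to\infty. \tag{3}$$

Thus every sufficiently large $r_n$ will do.

Finally, $\lambda(K_n)=\lambda_n(K_n)\ge\lambda_n(K)>1/2$ for every $n$. Hence $\lambda(K)\ge1/2$. ■

We apply the theorem to the following measures. Given an essentially bounded $f$ and a cell $B\in\Pi_r$, the set $B':=\{x\in B: f(x)>\overline f_r(x)-1/r\}$ has positive probability. Define

$$Q_r(\cdot):=\sum_{B\in\Pi_r}P(B)\,P(\,\cdot\mid B'). \tag{4}$$

This sequence is adapted to $\Pi$, and $|E_{Q_r}(f)-E_P(\overline f_r)|\le1/r$. By the strong law for independent, uniformly bounded random variables, every choice of indices in (2) gives

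$$\hat E_m(f;\mathbf x)\to\overline E(f)\qquad\lambda\text{-almost surely}. \tag{5}$$

*Corollary 1:* For every full set $\Omega$, there is a grid $\Pi$ such that, for *every* measurable $f:X\to[0,1]$, there are $\mathbf x,\mathbf y\in\Omega$ with

$$\hat E_m(f;\mathbf x)\to\overline E(f),\qquad \hat E_m(f;\mathbf y)\to\underline E(f).$$

*Proof:* Take a grid resolving $\mathcal D$. Combine Theorem 1 with (5), first for $f$ and then for $1-f$. ■

### B. The Characterization

*Theorem 2:* The following statements are equivalent.

i) Some representation of $\mathcal F$ has the SCEM property.

ii) $\mathcal F$ is countably bracketed.

iii) There is a grid $\Pi$ such that every $f\in\mathcal F$ is $\Pi$-integrable.

If $P$ is nonatomic, they are also equivalent to the following.

iv) There is a measurable $\phi:X\to[0,1]$, uniformly distributed under $P$, such that every $f\in\mathcal F$ is equivalent to $g\circ\phi$ for some Riemann integrable $g$.

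When iii) holds, $\{f_*:f\in\mathcal F\}$ is a representation as in i). Its empirical means also converge simultaneously, with probability one, along every stationary ergodic process with marginal $P$.

*Proof:* i) $\Rightarrow$ iii) Apply Corollary 1 to the full set in Definition 1. Every representative $f$ then satisfies $\underline E(f)=E_P(f)=\overline E(f)$. These quantities depend only on the equivalence class.

iii) $\Rightarrow$ i) Suppose that

$$\hat P_m(B;\mathbf x)\to P(B)\quad\text{for every cell } B \text{ of every } \Pi_r. \tag{6}$$

By (1), all limit points of $\hat E_m(f_*;\mathbf x)$ lie between $E_P(\underline f_r)$ and $E_P(\overline f_r)$, for every $r$. Hence $\hat E_m(f_*;\mathbf x)\to E_P(f)$ for all $f\in\mathcal F$. There are countably many cells, so the ergodic theorem gives (6) almost surely for any stationary ergodic process with marginal $P$. This proves i) and the last assertion.

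ii) $\Rightarrow$ iii) Truncate to $[0,1]$ the endpoints of the covering brackets for $\epsilon=1,1/2,1/3,\dots$. By (G1), one grid makes all of them integrable. Now use (G2).

iii) $\Rightarrow$ ii) Use the brackets whose endpoints are constant and rational on the cells of some $\Pi_r$.

iv) $\Rightarrow$ ii) Use step functions with rational values and rational breakpoints, composed with $\phi$.

iii) $\Rightarrow$ iv) Replace $\Pi$ by a grid that resolves its cells and also resolves, for each $k$, a finite partition into sets of probability at most $1/k$. By (G2), iii) still holds, and now the largest cell probability tends to zero.

Assign to each cell $B$ a closed interval $J_B$ of length $P(B)$, so that $J_X=[0,1]$ and the intervals of the subcells of $B$ subdivide $J_B$. Let $\phi(x)$ be the point common to all $J_B$ with $x\in B$. It is the limit of the left endpoints of these intervals, whose distributions tend to the uniform distribution. Thus $\phi$ is measurable and uniform.

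Given $f\in\mathcal F$, define step functions $l_r,u_r$ on $[0,1]$ as follows. On the interior of $J_B$, $B\in\Pi_r$, they take the values that $\underline f_r,\overline f_r$ take on $B$. At the endpoints of these intervals, $l_r=0$ and $u_r=1$. Then $g:=\sup_r l_r$ satisfies $l_r\le g\le u_r$, and $\int_0^1(u_r-l_r)=\gamma_r(f)\to0$. So $g$ is Riemann integrable. Moreover, $g(\phi(x))=f_*(x)$ unless $\phi(x)$ is one of the countably many endpoints. ■

*Corollary 2:* Every family with the UCEM property under $P$ satisfies ii) and iii), and satisfies iv) if $P$ is nonatomic.

*Remark:* The proof also gives the least achievable error when the conditions fail. Take the infimum, over all representations and all full sets $\Omega$, of

$$\sup_{f}\ \sup_{\mathbf x\in\Omega}\ \limsup_m\ |\hat E_m(f;\mathbf x)-E_P(f)|.$$

The result equals $\inf_\Pi\sup_f\max\{\overline E(f)-E_P(f),\,E_P(f)-\underline E(f)\}$. Corollary 1 gives the lower bound. For the upper bound, truncate each representative between $\lim_r\underline f_r$ and $\lim_r\overline f_r$, and use (6).

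### C. Examples

The first two examples show that Corollary 2 would be false with finitely many brackets, or with brackets that hold everywhere.

*Example 1:* This is a finite-plane construction of the kind used in [13, Prop. 1.7]. Let $P$ be uniform on $[0,1)$. For each prime $q\ge5$, identify the $q^2$ equal subintervals with the points of the affine plane over the field of $q$ elements. Let $\mathcal C$ consist of all lines in all these planes, regarded as subsets of $[0,1)$.

Let $W$ be the union of the sets $A^4$ over the lines $A$ with $q\ge q_0$. Then $P^4(W)\le\sum_{q\ge q_0}2/q^2$. Over these lines, $\sup_A\hat P_m(A;\mathbf x)^4$ is at most the fraction of quadruples of sample points lying in $W$. Its expectation is therefore at most $P^4(W)+6/m$. These lines have probability at most $1/q_0$, and only finitely many other lines remain. Hence $\mathcal C$ has the UCEM property.

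A $1/2$-bracket containing a line of the $q$th plane has $u\ge0$ a.e. and $E_P(u)\le3/4$. So all the lines of that plane contained in it avoid a fixed set of $s\ge q^2/4$ points. A uniformly random line contains a given point with probability $1/q$, and two given points with probability less than $1/q^2$. By Chebyshev's inequality, it avoids the $s$ points with probability at most $q/s\le4/q$. Thus at least $q/4$ brackets are needed, for every $q$. ■

In the next three examples, $P$ is uniform on the circle $\mathbb R/\mathbb Z$.

*Example 2:* The cosets $t+\mathbb Q$ are null, and almost surely no two sample points share a coset. So the family of cosets has the UCEM property. Suppose $u\ge0$ and $E_P(u)<1$. The set of $t$ such that $u\ge1$ on all of $t+\mathbb Q$ is measurable, invariant under rational translations, and of probability less than one. It is therefore null. Hence countably many $1/2$-brackets cannot cover the family if the inequalities must hold everywhere. ■

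*Example 3:* Let $\mathcal F$ consist of the translates $f(\cdot+t)$ of one function. It is compact under $d_P$, and so is PAC learnable [2], [15, Theorem 3]. We claim that it has an SCEM representation if and only if $f$ is equivalent to a Riemann integrable function.

Sufficiency follows from iv). For necessity, fix $\epsilon$. The set of $t$ for which $f(\cdot+t)$ lies in a given bracket is closed in the circle. By ii) and Baire's theorem, one $\epsilon$-bracket $(l,u)$ contains $f(\cdot+t)$ for all $t$ in an arc $J$, with midpoint $t_0$, say. By Fubini's theorem, the essential oscillation of $f$ on $x+J$ is at most $u(x)-l(x)$ for almost every $x$. For large $r$, the dyadic interval of length $2^{-r}$ containing $x+t_0$ lies in $x+J$. So $\gamma_r(f)\le\epsilon$ for the dyadic grid. As $\epsilon$ is arbitrary, $f_*$ is equivalent to $f$ and is Riemann integrable by (1).

In particular, no choice of representatives gives SCEM for the translates of a Cantor set of positive measure. ■

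*Example 4:* Independence is essential to the necessity proof. Let $x_i=x+i\alpha$, where $\alpha$ is irrational and $x$ is uniform. For a Borel function $f$, the starting points at which the averages fail to tend to $E_P(f)$ form an invariant Borel null set. Redefine $f$ to equal $E_P(f)$ on that set. The averages now converge correctly from every starting point. Thus, for this process, even the family of all Borel functions has a good representation. ■

Theorem 2 and Example 4 show that, once representatives may be chosen, i.i.d. sampling is the *hardest* ergodic case for simultaneous convergence. This is not so for uniform convergence [9].

## IV. Prescribed Representatives and Boolean Operations

We next describe the families that have the SCEM property as they stand. The extra ingredient is that an arbitrary set of coordinates can be replaced without leaving a given full set.

*Lemma 2:* Every full set $\Omega$ contains a full set $\Omega'$ with the following property. For every $\mathbf x\in\Omega'$, every set $S$ of indices, and every null set $N\in\mathcal S$, there is a $\mathbf y\in\Omega$ with $y_i=x_i$ for $i\in S$ and $y_i\notin N$ for $i\notin S$.

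*Proof:* For $A\in\mathcal S^\infty$, let $p_i(A;\mathbf x)$ be the probability that $\mathbf x$ lies in $A$ after its $i$th coordinate is redrawn from $P$. Fix a closed $K\subseteq\Omega$. By Fubini's theorem, the sets $\{\mathbf x\in K:p_i(K;\mathbf x)=0\}$ are null. Let $G_0$ be the complement of their union, and define

$$G_{s+1}:=\{\mathbf x\in G_s: p_i(G_s;\mathbf x)=1\ \ \forall i\},\qquad G:=\bigcap_sG_s .$$

Each $G_s$ is full, again by Fubini's theorem. So $G$ is full, and $p_i(G;\mathbf x)=1$ for all $\mathbf x\in G$ and all $i$. Consequently $p_i(K\cap G;\mathbf x)>0$ for all $\mathbf x\in K\cap G$ and all $i$.

Starting from $\mathbf x\in K\cap G$, we can therefore replace the coordinates outside $S$, one at a time in increasing order, by points outside $N$, while remaining in $K\cap G$. Every prefix of the resulting sequence $\mathbf y$ is a prefix of a member of $K$, so $\mathbf y\in K$. Let $\Omega'$ be the union of the sets $K\cap G$ along a sequence of closed subsets of $\Omega$ whose probabilities tend to one. ■

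*Theorem 3:* The family $\mathcal F$ has the SCEM property if and only if there are a grid $\Pi$ and a full set $\Omega'$ such that every $f\in\mathcal F$ is $\Pi$-integrable and

$$\hat d_m(f,f_*;\mathbf x)\to0\qquad\forall f\in\mathcal F,\ \forall\mathbf x\in\Omega'. \tag{7}$$

*Proof:* Sufficiency follows from Theorem 2. Conversely, suppose $\mathcal F$ has the SCEM property. Theorem 2 supplies $\Pi$, and a full set $\Omega$ on which the empirical means of every $f$ and every $f_*$ converge correctly. Take $\Omega'$ from Lemma 2.

Fix $f\in\mathcal F$ and $\mathbf x\in\Omega'$, and put $D:=f-f_*$. Apply the lemma with $N=\{D\ne0\}$ and $S=\{i:D(x_i)>0\}$. The resulting $\mathbf y\in\Omega$ satisfies $D(y_i)=\max\{D(x_i),0\}$ for every $i$. Hence

$$\hat E_m(\max\{D,0\};\mathbf x)=\hat E_m(D;\mathbf y)\to0 .$$

The same argument applies to $-D$, and (7) follows. ■

Along a single sequence, the sets whose frequencies converge correctly need not be closed under intersection. Nevertheless, SCEM has the closure property proved for uniform convergence in [15, Theorem 7]. Here the number of operands need not even be bounded.

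*Theorem 4:* If $\mathcal F$ has the SCEM property, so does the family of all functions $u(f_1,\dots,f_k)$, where $k\ge1$, $f_i\in\mathcal F$, and $u:[0,1]^k\to[0,1]$ is continuous. In particular, if a collection of sets has the SCEM property, so does the algebra it generates.

*Proof:* Work on the full set where (6) and (7) hold. By (1), every $f\in\mathcal F$ satisfies

$$\limsup_m\hat d_m(f,\underline f_r;\mathbf x)\le\gamma_r(f),\qquad d_P(f,\underline f_r)\le\gamma_r(f).$$

Given $u$ and $\epsilon>0$, uniform continuity provides an $L$ such that $|u(a)-u(b)|\le\epsilon+L\sum_i|a_i-b_i|$ for all $a,b$. Replacing each $f_i$ by its lower step function at level $r$ produces a function that is constant on cells, whose empirical means converge correctly by (6). So the limiting error for $u(f_1,\dots,f_k)$ is at most $2\epsilon+2L\sum_i\gamma_r(f_i)$. Let $r\to\infty$ and then $\epsilon\to0$.

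The last assertion holds because every Boolean function has a continuous multilinear extension with values in $[0,1]$. ■

## V. Learning All Targets from One Sample Sequence

One might hope to escape Theorem 2 by using something cleverer than empirical means. For general-purpose learning algorithms, this turns out to be impossible.

In this section, an algorithm is a family of maps $A_m:(X\times\{0,1\})^m\to\mathcal S$. We assume that $d_P(T,A_m(\cdot))$ is measurable for each $T\in\mathcal S$. Write $H_m(T;\mathbf x)$ for the hypothesis produced from $x_1,\dots,x_m$ labeled by $T$.

*Definition 5:* An algorithm is *universal* if $d_P[T,H_m(T;\mathbf x)]\to0$ in probability for each fixed $T\in\mathcal S$. It is *simultaneously correct* on $\mathcal C\subseteq\mathcal S$ if there is a full set on which this error tends to zero for all $T\in\mathcal C$.

Suppose $\mathcal S$ is countably generated, and fix a grid that resolves a countable generating collection. Let $r(m)$ be the largest $r\le m$ with $|\Pi_r|\le m^{1/4}$. The *histogram algorithm* returns the union of those cells of $\Pi_{r(m)}$ in which a strict majority of the labels equal one.

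*Theorem 5:* Suppose $\mathcal S$ is countably generated.

a) The histogram algorithm is universal, and it is simultaneously correct on every concept class with the SCEM property.

b) If any universal algorithm is simultaneously correct on $\mathcal C$, then $\mathcal C$ is countably bracketed.

Consequently, a concept class has a representation on which some universal algorithm is simultaneously correct if and only if it satisfies the conditions of Theorem 2.

*Proof:* a) Put $\Delta_m:=\sum_{B\in\Pi_{r(m)}}|\hat P_m(B;\mathbf x)-P(B)|$. By Hoeffding's inequality, each term exceeds $m^{-1/3}$ with probability at most $2\exp(-2m^{1/3})$. Thus $\Delta_m\to0$ almost surely.

The hypothesis $H_m$ minimizes $\hat d_m(T,\cdot\,;\mathbf x)$ among unions of cells of $\Pi_{r(m)}$. For any such union $U$, the triangle inequality gives

$$d_P(T,H_m)\le d_P(T,U)+\hat d_m(U,H_m;\mathbf x)+\Delta_m\le d_P(T,U)+2\hat d_m(T,U;\mathbf x)+\Delta_m .$$

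Adding the countably many finite unions of cells to $\mathcal C$ preserves SCEM. By Theorem 4, there is one full set on which $\hat d_m(T,U;\mathbf x)\to d_P(T,U)$ for all $T\in\mathcal C$ and all finite unions $U$. Since $r(m)\to\infty$, we obtain $\limsup_m d_P(T,H_m)\le3d_P(T,U)$ on a full set that does not depend on $T$ or $U$. The sets $U$ are $d_P$-dense in $\mathcal S$, so the error tends to zero. Taking $\mathcal C=\{T\}$ shows that the algorithm is universal.

b) Let $\Omega$ be the full set in Definition 5, and fix a closed $K\subseteq\Omega$ with $P^\infty(K)>1/2$. For $\mathbf L\in\{0,1\}^m$, let $a_m(\mathbf x,\mathbf L)$ be the probability of the set that the algorithm returns on $x_1,\dots,x_m$ with labels $\mathbf L$. Choose a new grid $\Pi$ for which the conclusion of Lemma 1 holds, in every coordinate, for $I_K$ and for the indicators of the countably many sets

$$\{\mathbf x:a_m(\mathbf x,\mathbf L)>q\},\qquad\{\mathbf x:a_m(\mathbf x,\mathbf L)<q\},\qquad q\text{ rational}.$$

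We show that every $T\in\mathcal C$ is $\Pi$-integrable. By complementing targets, labels and hypotheses, it is enough to rule out $\overline E(I_T)>P(T)$.

Suppose this inequality holds. Let $U_r$ be the union of the cells of $\Pi_r$ that meet $T$ in positive probability, and let $U:=\bigcap_rU_r$. Then $T\subseteq U$ up to a null set, and $P(U)=\overline E(I_T)$. Choose a rational $q$ with $P(T)<q<P(U)$, and define $Q_r$ by (4) with $f=I_T$. Then

$$I_T=I_U=I_{U_r}\qquad Q_r\text{-almost surely}. \tag{8}$$

Put $F_m:=\{\mathbf x:P(H_m(U;\mathbf x))>q\}$. The algorithm is universal, so $P^\infty(F_m)\to1$. Since $\lambda_n$ has a bounded density with respect to $P^\infty$,

$$\lambda_n(F_m)\to1\qquad\text{as } m\to\infty,\text{ for fixed } r_1,\dots,r_n. \tag{9}$$

We also claim that

$$\lambda_n(F_m)\to\lambda_{n-1}(F_m)\qquad\text{as } r_n\to\infty,\text{ for fixed } m,r_1,\dots,r_{n-1}. \tag{10}$$

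If $n>m$, the two sides are equal. If $n\le m$, write

$$I_{F_m}(\mathbf x)=\sum_{\mathbf L}I\{a_m(\mathbf x,\mathbf L)>q\}\prod_{i\le m}I\{I_U(x_i)=L_i\}.$$

Integrate out every coordinate except $x_n$ under $\lambda_{n-1}$, absorbing the densities and the factors with $i\ne n$ into the weight $w$ of Lemma 1. The result is $g=I_Ug_1+(1-I_U)g_0$, where $g_0$ and $g_1$ are $\Pi$-integrable.

Let $g^{(r)}$ be the same expression with $U_r$ in place of $U$. By (8), $E_{Q_r}(g)=E_{Q_r}(g^{(r)})$. Since $U_r$ is a union of cells, (G3) shows that this is within $\gamma_r(g_0)+\gamma_r(g_1)$ of $E_P(g^{(r)})$. The latter tends to $E_P(g)$, which proves (10).

Now choose $r_1,m_1,r_2,m_2,\dots$ in that order, with both sequences increasing, so that for every $n$

$$\lambda_n(K)>1/2,\qquad \lambda_n(F_{m_j})>1-2^{-j}\quad\text{for } j\le n .$$

By (3) and (10), a large $r_n$ preserves the finitely many strict inequalities already obtained. By (9), a large $m_n$ supplies the new one.

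It follows that $\lambda(K)\ge1/2$ and $\lambda(F_{m_j})>1-2^{-j}$ for all $j$. By the Borel–Cantelli lemma and (8), there is an $\mathbf x\in K$ that lies in $F_{m_j}$ for all large $j$ and is labeled identically by $T$ and $U$. For this sequence, $P(H_{m_j}(T;\mathbf x))>q>P(T)$ for all large $j$. This contradicts $\mathbf x\in\Omega$. Thus condition iii) of Theorem 2 holds, and hence so does ii). ■

*Example 5:* Universality is needed in b). Let $X$ be two equally weighted circles. Let $T_t$ consist of the arc $[t,t+1/2)$ in the first circle and the translate by $t$ of a Cantor set of positive measure in the second. By Example 3, the class $\{T_t\}$ is not countably bracketed. Yet along any sequence that is dense in the first circle, the parameters consistent with the labels shrink to $t$. Since $t\mapsto T_t$ is $d_P$-continuous, returning a consistent member of the class is simultaneously correct. ■

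## VI. Unbounded Functions

The strong law holds for every integrable function, and Definitions 1–3 apply unchanged to families of such functions. The new phenomenon is that a common exceptional set forces a common integrable majorant, up to constant factors. The proof adapts the locking-sequence argument of inductive inference [4].

*Lemma 3:* For every full set $\Omega$, there is an integrable $V\ge1$ with the following property. If a measurable real function $f$ satisfies $f(x_m)/m\to0$ for all $\mathbf x\in\Omega$, then $|f|\le C_fV$ a.e. for some constant $C_f$.

*Proof:* Fix a closed $K\subseteq\Omega$ of positive probability. For $z\in X^n$, let $\kappa_n(z)$ be the probability of $K$ when the first $n$ coordinates are set to $z$ and the rest are drawn from $P$. For $m>n$, let $R_m(z)$ be the set of $y\in X$ for which this probability becomes zero when $x_m$ is also set to $y$. By Fubini's theorem, these objects are jointly measurable.

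Given the prefix $z$, almost every sequence in $K$ has $x_m\notin R_m(z)$ for all $m>n$. By independence,

$$\kappa_n(z)\le\exp\Big(-\sum_{m>n}P(R_m(z))\Big).$$

Since $se^{-s}\le1$ for $s\ge0$, the function

$$V_n(y):=\sum_{m>n}\int\kappa_n(z)\,I\{y\in R_m(z)\}\,P^n(dz)$$

has mean at most one. Put $V:=1+\sum_{n\ge1}2^{-n}V_n$, redefined as one on the null set where the sum is infinite.

Given $f$, let $D_m:=\{|f|>m\}$. Let $B_n$ be the measurable set of $z\in X^n$ such that $\kappa_n(z)>0$ and $P(D_m\setminus R_m(z))=0$ for every $m>n$. We claim that some $B_n$ has positive probability.

Suppose not. Call $z\in X^n$ *typical* if $z\notin B_n$ and, for each $m>n$, almost no extension of $z$ to length $m$ lies in $B_m$. By Fubini's theorem, almost every $z\in X^1$ is typical, and almost every extension of a typical prefix is typical.

Take a typical $z\in X^n$ with $\kappa_n(z)>0$, starting with $n=1$. Since $z\notin B_n$, there is an $m>n$ with $P(D_m\setminus R_m(z))>0$. Given $z$, the event $K\cap\{x_m\in D_m\}$ then has positive probability. So $z$ has a typical extension $z'\in X^m$ with $z'_m\in D_m$ and $\kappa_m(z')>0$. Repeating this step produces an infinite sequence, which lies in $K$ because $K$ is closed. It has $|f(x_m)|>m$ infinitely often, contrary to the hypothesis.

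Hence $c:=\int_{B_n}\kappa_n\,dP^n>0$ for some $n$. By Fubini's theorem, for almost every $y$,

$$V_n(y)\ge c\sum_{m>n}I_{D_m}(y)\ge c\,(|f(y)|-n-1).$$

Thus $|f|\le(n+1+2^n/c)\,V$ a.e. ■

*Theorem 6:* For a family $\mathcal F$ of integrable real functions, the following statements are equivalent.

i) Some representation of $\mathcal F$ has the SCEM property.

ii) $\mathcal F$ is countably bracketed.

iii) There are an integrable $V\ge1$ and a grid $\Pi$ such that $f/V$ is essentially bounded and $\Pi$-integrable for every $f\in\mathcal F$.

*Proof:* i) $\Rightarrow$ iii) Let $\Omega$ be the full set for the representation. Convergence of the empirical means implies $f(x_m)/m\to0$, so Lemma 3 applies to every representative $f$. Round $V$ up to integer values. Choose a grid that resolves the sets $X_k:=\{V=k\}$ and the collection $\mathcal D$ of Theorem 1.

The function $f^{(k)}:=fI_{X_k}$ is essentially bounded. Define $Q_r$ by (4) for this function. For large $r$, the set $X_k$ is equivalent to a union of cells of $\Pi_r$, and $Q_r$ coincides with $P$ outside $X_k$. So $f-f^{(k)}$ has the same distribution under $Q_r$ as under $P$. By (5) and the i.i.d. strong law,

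$$\hat E_m(f;\mathbf x)\to\overline E(f^{(k)})+E_P(f-f^{(k)})\qquad\lambda\text{-almost surely}.$$

Theorem 1 lets us take $\lambda(\Omega)>0$, which forces $\overline E(f^{(k)})=E_P(f^{(k)})$. The same argument applies to $-f$, so $f^{(k)}$ is $\Pi$-integrable. Finally, $f/V$ differs a.e. from $\sum_{k\le M}f^{(k)}/k$ by at most $C_fI\{V>M\}$. Let $M\to\infty$ and use (G2).

iii) $\Rightarrow$ ii) Put $g=f/V$. The functions $\overline g_r-\underline g_r$ are uniformly bounded and decrease to zero a.e., so $E_P[V(\overline g_r-\underline g_r)]\to0$. The brackets $(Vl,Vu)$, with $l$ and $u$ constant and rational on the cells of some $\Pi_r$, therefore suffice.

ii) $\Rightarrow$ i) Let $\mathcal G$ be the countable set of endpoints of the covering brackets for $\epsilon=1,1/2,1/3,\dots$. Let $N$ be the union of the null sets $\{l>u\}$ over all $l,u\in\mathcal G$ with $l\le u$ a.e. Set $\tilde f:=0$ on $N$, and

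$$\tilde f:=\sup\{l\in\mathcal G: l\le f\text{ a.e.}\}\quad\text{outside } N.$$

Outside $N$, the function $\tilde f$ lies pointwise in every covering bracket that contains $f$. Hence $\tilde f=f$ a.e. Its empirical means converge correctly along every sequence that avoids $N$ and satisfies the strong law for all members of $\mathcal G$. These sequences form a full set that does not depend on $f$. ■

## VII. Conclusions

A family can be represented so that the strong law holds outside one null set exactly when it is countably bracketed. For bounded functions and a nonatomic probability, this amounts to Riemann integrability after one change of variables, and the representatives $f_*$ can be written down explicitly. Thus, although uniform convergence depends on the representation, it imposes a definite structure on the underlying equivalence classes. Simultaneous convergence survives Boolean operations with no change of representatives. Up to representation, the histogram algorithm learns simultaneously every class that any universal algorithm does.

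Example 5 shows that an algorithm tailored to one class can do more. We have not characterized the classes on which some such algorithm is simultaneously correct.
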